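\documentclass[twoside,11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\KH}{\widehat{\mathbb{K}}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\tn}{|\!|\!|}
\newcommand{\ol}[1]{\overline{#1}}

\title{A Short Proof of the Spectral Bound for Kernel Quadrature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A kernel given by an integral of features can be approximated by applying a quadrature
formula to that integral. Cloninger, Le~Gia and Mhaskar bounded the resulting spectral error
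of the Gram matrix by the distance from the features to a subspace whose squares the formula
integrates exactly. We give a proof of their theorem in a few lines. The error in a quadratic
form is the difference of the squares of two seminorms that agree on the subspace, so the
bound follows from the triangle inequality. The proof allows weights of either sign and
lowers the constant from $4$ to $2$, which is best possible.
\end{abstract}

\maketitle

\section{Introduction}

Computing with a kernel $K$ on $M$ data points involves the $M\times M$ Gram matrix $\KK$,
which is expensive to store. When
\[
K(x,y)=\int_\WW G(w,x)\ol{G(w,y)}\,d\mu^*(w),
\]
replacing $\mu^*$ by a measure $\nu$ with $N$ atoms gives a substitute $\KH$ of rank at most
$N$. The substitute is useful if it is close to $\KK$ as a quadratic form.

Cloninger, Le~Gia and Mhaskar \cite[Theorem~2.1]{CLM} proved a general guarantee of this
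kind. Suppose that $\nu$ integrates $|P|^2$ exactly for every $P$ in a linear space $V$, and
that each feature $G(\circ,x)$ has norm at most $\tn G\tn$ and lies within $\epsilon(V)$ of
$V$. Then the spectral norm of $\KK-\KH$ is at most $4(1+|\nu|)M\tn G\tn\epsilon(V)$, and
corresponding bounds hold for the eigenvalues and in the semi-definite order.

This note proves the theorem by \textbf{comparing $L^2$ norms instead of their squares}.
Once the negative weights of $\nu$ are moved to the side of $\mu^*$, exactness says that two
$L^2$ seminorms $p$ and $q$ agree on $V$. The error to be estimated is
\[
p^2-q^2=(p+q)(p-q).
\]
The first factor is at most a constant times the norm. By the triangle inequality, the second
is at most the same constant times the distance to $V$.

\subsection{Related work}

\paragraph{\bf Random and deterministic features.}
Random features are due to Rahimi and Recht \cite{RR}, and Avron et al.\ \cite{AKMMVZ} studied
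them as spectral approximations. Dao, De~Sa and R\'e \cite{DDR} built features from Gaussian
quadrature, and Shustin and Avron \cite{SA} proved spectral guarantees for Gauss--Legendre
features.

\paragraph{\bf Proofs through products.}
The only earlier proof of the theorem known to us is the one in \cite{CLM}. It is elementary,
and most of its work is in \cite[Lemma~2.1]{CLM}, which bounds the quadrature error of a
product $f\ol g$. That lemma uses exactness in polarized form, shows that the norm is
submultiplicative, chooses nearly best approximations $P,Q$ to $f,g$, bounds the size of $P$,
and splits $f\ol g-P\ol Q$ into two terms. A related reduction of $L^2$ discretization to the
integration of products is Temlyakov's \cite[Proposition~3.1]{Tem}. The rest of the proof in
\cite{CLM} could be shortened by bounding the spectral norm by $M$ times the largest absolute
entry, as in \cite[eq.~(7)]{BGR}, but the product lemma would still be needed for the entries.

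\paragraph{\bf Continuous and discrete $L^2$ norms.}
For positive weights, it is a classical device to pass between a continuous and a discrete
$L^2$ norm on a subspace where they agree, and to bound the remainder in the uniform norm.
It underlies the mean convergence theorem of Erd\H{o}s and Tur\'an \cite{ET} and Sloan's error
bound for hyperinterpolation \cite{Sloan}. We borrow this device. Our observation is that it
proves the theorem of \cite{CLM} directly, for signed weights too. The passage from vectors to
linear combinations of features is the same as in \cite{CLM}.

\subsection{Contributions}

\begin{enumerate}
\item \textbf{A proof without the product lemma.} The two inequalities \eqref{eq:sum} and
\eqref{eq:difference} below replace that lemma, and the second is immediate from the first.
No product is approximated and no polarization is needed. The approximant $P\in V$ is
arbitrary, so it need not be chosen nearly best, and its size never enters.

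\item \textbf{Stronger conclusions from the same lines.} The proof gives every assertion of
\cite[Theorem~2.1]{CLM} with the optimal constant $2$ in place of $4$. For positive weights it
also controls the square roots of the eigenvalues.
\end{enumerate}

Section~\ref{sec:main} contains the theorem and its complete proof.
Section~\ref{sec:positive}, on which that proof does not depend, records the bound for positive
weights and shows that the constant is optimal.

\section{Main results}\label{sec:main}

\subsection{Set up}

We keep the notation of \cite{CLM}. Fix a topological space $\WW$ with a $\sigma$-finite
positive Borel measure $\mu^*$. Equip the space $\mathfrak X=L^1(\mu^*)\cap C_0(\WW)$ of complex
valued functions with the norm
\[
\|f\|=\max(\|f\|_1,\|f\|_\infty),\qquad
\|f\|_1=\int_\WW|f|\,d\mu^*,\qquad \|f\|_\infty=\sup_{\WW}|f|.
\]
Fix a linear subspace $V\subset\mathfrak X$ and put $\dist(f,V)=\inf_{P\in V}\|f-P\|$.
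Let $\XX$ be a nonempty set, and let $G:\WW\times\XX\to\CC$ satisfy
\begin{equation}\label{eq:features}
G(\circ,x)\in\mathfrak X,\qquad \|G(\circ,x)\|\le\tn G\tn,\qquad
\dist(G(\circ,x),V)\le\epsilon(V),\qquad x\in\XX,
\end{equation}
for some finite constants $\tn G\tn$ and $\epsilon(V)$. In \cite{CLM} such constants come from
a compactness assumption, which we do not need otherwise.

Let $\nu$ be a finitely supported measure on $\WW$ with real weights of either sign. Separating
the positive weights from the negative ones, write $\nu=\nu^+-\nu^-$, so that the total
variation is $|\nu|=\nu^+(\WW)+\nu^-(\WW)$. We call $\nu$ a \emph{quadrature measure for $V$} if
\begin{equation}\label{eq:exact}
\int_\WW|P|^2\,d\nu=\int_\WW|P|^2\,d\mu^*,\qquad P\in V.
\end{equation}
Points $x_1,\dots,x_M\in\XX$ determine the features $g_k=G(\circ,x_k)$ and the Hermitian
matrices
\[
\KK=\Big[\int_\WW g_k\ol{g_j}\,d\mu^*\Big]_{k,j=1}^M,\qquad
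\KH=\Big[\int_\WW g_k\ol{g_j}\,d\nu\Big]_{k,j=1}^M .
\]
The identity matrix is $\II$, and we write $A\ll B$ when $a^*Aa\le a^*Ba$ for all $a\in\CC^M$.

\subsection{Main theorem}

\begin{theorem}\label{theo:main}
Suppose that $\nu$ is a quadrature measure for $V$ and that $x_1,\dots,x_M\in\XX$. List the
eigenvalues of $\KK$ as $\sigma_1\ge\dots\ge\sigma_M$ and those of $\KH$ as
$\tau_1\ge\dots\ge\tau_M$, and put
\[
\varepsilon=2(1+|\nu|)M\tn G\tn\epsilon(V).
\]
Then $\KK-\KH$ has spectral norm at most $\varepsilon$, and
\begin{gather}
\max_{1\le j\le M}|\sigma_j-\tau_j|\le\varepsilon,\label{eq:eigen}\\
\KK-\Lambda\II\ll\KH\ll\KK+\Lambda\II,\label{eq:additive}\\
(1-\Delta)(\KK+\lambda\II)\ll\KH+\lambda\II\ll(1+\Delta)(\KK+\lambda\II),\label{eq:relative}
\end{gather}
whenever $\Lambda\ge\varepsilon$, $\lambda>0$ and $\Delta\ge\varepsilon/(\lambda+\sigma_M)$.
\end{theorem}

Theorem~2.1 of \cite{CLM} is the same statement with $\varepsilon$ twice as large, and so
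follows from this one. The only result we quote is the min--max principle
\cite[Theorem~4.2.6]{HJ}: the $j$-th largest eigenvalue of a Hermitian $M\times M$ matrix $A$ is
\begin{equation}\label{eq:minmax}
\max_{\dim S=j}\ \min_{a\in S,\ a^*a=1}a^*Aa,
\end{equation}
where $S$ ranges over subspaces of $\CC^M$.

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Let $p$ and $q$ be the $L^2$ seminorms on $\mathfrak X$ of the positive measures $\mu^*+\nu^-$
and $\nu^+$, and let $C=\sqrt{2(1+|\nu|)}$. Since $\int|f|^2d\mu^*\le\|f\|_1\|f\|_\infty$, we
have $p(f)^2+q(f)^2\le(1+|\nu|)\|f\|^2$, and hence
\begin{equation}\label{eq:sum}
p(f)+q(f)\le C\|f\|,\qquad f\in\mathfrak X.
\end{equation}
By \eqref{eq:exact}, $p(P)=q(P)$ for $P\in V$. So the triangle inequality and \eqref{eq:sum} give
\begin{equation}\label{eq:difference}
|p(f)-q(f)|\le\inf_{P\in V}\big(p(f-P)+q(f-P)\big)\le C\,\dist(f,V).
\end{equation}
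Given a unit vector $a\in\CC^M$, take $f=\sum_k\ol{a_k}\,g_k$. Both $\|\cdot\|$ and the distance
to the subspace $V$ are seminorms, and $\sum_k|a_k|\le\sqrt M$, so \eqref{eq:features} gives
$\|f\|\le\sqrt M\tn G\tn$ and $\dist(f,V)\le\sqrt M\epsilon(V)$. Multiplying \eqref{eq:sum} by
\eqref{eq:difference}, we get
\begin{equation}\label{eq:form}
|a^*\KK a-a^*\KH a|=\Big|\int_\WW|f|^2d\mu^*-\int_\WW|f|^2d\nu\Big|
=|p(f)^2-q(f)^2|\le C^2M\tn G\tn\epsilon(V)=\varepsilon .
\end{equation}

As $\KK-\KH$ is Hermitian, \eqref{eq:form} is the bound on the spectral norm. It gives
\eqref{eq:additive} by definition and \eqref{eq:eigen} by \eqref{eq:minmax}. Finally,
$\sigma_M\ge0$ because $\KK$ is a Gram matrix, so
$\varepsilon\le\Delta(\lambda+\sigma_M)\le\Delta\,a^*(\KK+\lambda\II)a$, and \eqref{eq:form}
gives \eqref{eq:relative}.
\end{proof}

\section{Positive weights}\label{sec:positive}

\subsection{Square root estimates}

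The Gauss--Hermite and spherical formulas used in \cite{CLM} have positive weights. For such
formulas, \eqref{eq:difference} is a spectral estimate even before it is multiplied by
\eqref{eq:sum}.

\begin{prop}\label{prop:positive}
In the setting of Theorem~\ref{theo:main}, suppose that $\nu$ is positive, and put
$\eta=\sqrt{2(1+|\nu|)M}\,\epsilon(V)$. Then
\[
\max_{1\le j\le M}\big|\sqrt{\sigma_j}-\sqrt{\tau_j}\big|\le\eta .
\]
Moreover, \eqref{eq:relative} holds whenever $\lambda>0$ and $\Delta\ge2s+s^2$, where
$s=\eta/\sqrt{\lambda+\sigma_M}$.
\end{prop}

\begin{proof}
Take $a$ and $f$ as in the proof of Theorem~\ref{theo:main}, and put $u=p(f)$, $v=q(f)$.
Since $\nu^-=0$, we have $u^2=a^*\KK a$ and $v^2=a^*\KH a$, and \eqref{eq:difference} gives
$|u-v|\le\eta$. The square root is increasing, so the first claim follows from
\eqref{eq:minmax}. Since $u^2\ge\sigma_M$, we have $\eta\le s\sqrt{u^2+\lambda}$. Thus
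$|v^2-u^2|\le\eta(2u+\eta)\le(2s+s^2)(u^2+\lambda)$, which is the second claim.
\end{proof}

Consequently, for fixed $\Delta$, $|\nu|$ and $\tn G\tn$, and with no information on $\sigma_M$,
an approximation error $\epsilon(V)$ of order $\sqrt{\lambda/M}$ suffices for
\eqref{eq:relative}. Theorem~\ref{theo:main} asks for order $\lambda/M$.

\subsection{Optimality of the constant}

\begin{prop}\label{prop:sharp}
For each $M\ge1$, the estimate \eqref{eq:eigen} becomes false if the factor $2$ in
$\varepsilon$ is replaced by a smaller constant, even for positive $\nu$.
\end{prop}

\begin{proof}
Let $0<t<1$. Take the discrete space $\WW=\{1,2\}$, the measure
$\mu^*=(1-t)\delta_1+t\delta_2$, and $G\equiv1$. Let $V$ be spanned by the function $P$ with
$P(1)=1-t$ and $P(2)=1+t$. Since $|1-P|\equiv t$, \eqref{eq:features} holds with $\tn G\tn=1$
and $\epsilon(V)=t$. Since $\int P^2d\mu^*=1-2t+5t^2>0$, the measure
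\[
\nu=c\,\delta_2,\qquad c=\frac{1-2t+5t^2}{(1+t)^2},
\]
is a positive quadrature measure for $V$. Every entry of $\KK$ is $1$ and every entry of $\KH$
is $c$, so $\sigma_1=M$ and $\tau_1=cM$. Therefore
\[
\frac{\sigma_1-\tau_1}{(1+|\nu|)M\tn G\tn\epsilon(V)}
=\frac{1-c}{(1+c)\,t}=\frac{2(1-t)}{1+3t^2},
\]
which tends to $2$ as $t\to0$.
\end{proof}

\section{Conclusion}

A quadrature measure for $V$, whatever the signs of its weights, determines two seminorms that
agree on $V$. Their sum is controlled by the size of the features, and their difference by the
distance from the features to $V$. The product of these two estimates is the spectral bound of
Cloninger, Le~Gia and Mhaskar, with the best possible constant.

\end{document}
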